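# DIRECTED AUGMENTATION IS NP-HARD FOR SOME POLYNOMIALLY SOLVABLE INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

Schulz and Weismantel (2002) proved that a bounded integer program in equation form can be solved with polynomially many calls to a directed augmentation oracle. Such an oracle looks for an improving step when increases and decreases of a variable are priced separately. For $0/1$-programs the converse holds as well.

We show that, unless $\mathrm{P}=\mathrm{NP}$, the converse fails for general integer programs. We construct $\{0,\pm1\}$-matrices for which linear integer optimization takes polynomial time for all right-hand sides, bounds, and objectives, whereas directed augmentation is NP-hard, even for concave objectives. The hard instances have exponentially large bounds and weights, written in binary. For the same matrices, exact maximum-ratio augmentation is NP-hard.

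It follows that writing every column twice can turn a tractable family of constraint matrices into an NP-hard one. The construction also gives an unconditional separation: the integer hulls have extended formulations of polynomial size, but the polytopes that describe directed augmentation do not.

*Key words.* Integer programming, primal algorithms, directed augmentation, separable convex optimization, computational complexity.

## 1. Introduction.

A reduction from optimization to an augmentation problem yields an efficient algorithm only if the augmentation problem can itself be solved efficiently. One would therefore like to know whether the reduction can ever replace an easy problem by a hard one. We study this question for integer programs

$$\max\{wx\colon Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^d\} \tag{1}$$

with integral data encoded in binary.

For $0/1$-programs nothing is lost, as optimization and augmentation are polynomial-time equivalent (Grötschel and Lovász 1995, Schulz et al. 1995). For arbitrary bounds, Schulz and Weismantel (2002) reduce (1) to $O(d\log(dWU))$ instances of *directed* augmentation, where $W=\max_j|w_j|$ and $U=\max_j u_j$. In that problem, the positive part and the negative part of a step have separate objective vectors. They propose their reduction as a possible source of algorithms for any polynomially solvable problem. This raises the question whether their theorem can be improved to an equivalence.

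Within one orthant, directed augmentation is a linear integer program with the same matrix and different bounds. The weakest form of a converse would thus assume that (1) is tractable for *every* $b$, $u$, and $w$, so that each orthant can be searched efficiently. We show that even this assumption does not suffice, unless $\mathrm P=\mathrm{NP}$.

**Main result.** We give a sequence of $\{0,\pm1\}$-matrices for which (1) is solvable in polynomial time for all $b$, $u$, and $w$, and for which directed augmentation is NP-hard (Theorem 2.1). The feasible set and the current point in the hardness proof depend only on the size of the instance. The objectives are concave, like those that occur in the two algorithms of Schulz and Weismantel.

Both of their algorithms can be made to pose these hard questions on tractable programs (Theorem 3.1 and Corollary 3.2). The two maximum mean augmentation problems considered in their paper are also NP-hard on suitable tractable families (Theorem 3.3 and Proposition 3.4). Hence, unless $\mathrm P=\mathrm{NP}$, none of the four oracles of that paper can in general be simulated in polynomial time by linear optimization over the same matrix.

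**Related work.** Le Bodic et al. (2018) and Deza et al. (2022) prove lower bounds on the number of steps taken by scaling methods. Our concern is the cost of a single step.

Concave directed augmentation is a special case of separable convex minimization, and several results tie that problem closely to linear optimization. Chubanov (2016) reduces the continuous version to linear programming. Hochbaum and Shanthikumar (1990) reduce the integer version, for matrices with small subdeterminants, to linear integer programs with repeated columns. Hemmecke et al. (2011) show that an explicitly given Graver basis suffices for separable convex objectives, as it does for linear ones.

The closest negative result that we know is due to Brand et al. (2024). They exhibit classes of *mixed*-integer programs on which separable convex optimization is harder than linear optimization with integral data. There the convex objective simulates fractional bounds, and the linear problem with those bounds is already hard. Our programs are purely integer, and no choice of bounds makes the linear problem hard. We know of no earlier family of matrices that separates linear optimization from directed augmentation in this sense.

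Our matrices are derived from the mixing set with divisible capacities (Zhao and de Farias 2008, Conforti et al. 2008) and its two-sided variant (Deppert et al. 2020). Those systems have one variable that is shared by all rows, and we use two. Our algorithm uses the carry automata of Presburger arithmetic (Boudet and Comon 1996); see Durand-Gasselin and Habermehl (2010) for related bounds on the number of states. The hardness proof adapts the classical expansion of a parabola in triangle waves, used for example by Yarotsky (2017) and, in integer programming, by Beach et al. (2022). It starts from a multiplication problem with prescribed digits, similar in spirit to the puzzles studied by Matsui (2013).

## 2. Separating AUG$_\pm$ from OPT.

We state the main theorem in §2.1. Its algorithmic half is proved in §2.2 and its hardness half in §2.3. Section 2.4 collects consequences.

### 2.1. The main result.

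Let $\mathcal F$ be the feasible set of (1). A vector $z$ is a *feasible direction* at $x\in\mathcal F$ if $x+z\in\mathcal F$. We write $z^+$ and $z^-$ for its positive and negative parts. We compare the following two problems.

> **Optimization (OPT).**
> Given $A$, $b$, $u$, and $w$, return an optimal solution of (1), or report that $\mathcal F=\emptyset$.

> **Directed Augmentation (AUG$_\pm$).**
> Given $A$, $b$, $u$, a point $x\in\mathcal F$, and $w',w''\in\mathbb Q^d$, return a feasible direction $z$ with $w'z^++w''z^->0$, or report that there is none.

We call the objective *concave* if $w'+w''\le0$. Equivalently, it has the form

$$\omega(z)=cz-\sum_j\lambda_j|z_j|\qquad\text{with }\lambda\ge0 .$$

Schulz and Weismantel also consider a version in which $z^+$ and $z^-$ may have overlapping supports. For concave objectives the two versions are equivalent, because canceling the overlap does not decrease the value.

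THEOREM 2.1. *There are $\{0,\pm1\}$-matrices $A_N$, integral vectors $b_N$ and $u_N$, and feasible points $x_N$, for $N=1,2,\dots$, all computable in time polynomial in $N$, with the following properties.*

(a) *One polynomial-time algorithm solves* (OPT) *for all the matrices $A_N$ and all integral $b$, $u$, and $w$.*

(b) *Given $N$ in unary and integral vectors $w',w''$ with $w'+w''\le0$, it is NP-complete to decide whether the instance $(A_N,b_N,u_N,x_N,w',w'')$ of* (AUG$_\pm$) *has an augmenting direction.*

The programs in the theorem have two main variables, $s_1$ and $s_2$. The other variables record divisions of $s_1$, $s_2$, and $s_1+s_2$ by powers of two. A linear objective can be optimized by scanning the digits of $s_1$ and $s_2$ while remembering very little. A directed objective can also measure the distance to the nearest multiple of a power of two. These distances add up to squares, and squares enforce an equation $s_2=as_1+\gamma$ whose coefficients appear nowhere in the matrix.

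### 2.2. Linear objectives—Counting carries.

A matrix is *dyadic of width $r$* if its system of equations has the form

$$g_is-2^{k_i}q_i-v_i=b_i\qquad(i=1,\dots,m), \tag{2}$$

with $g_i\in\{0,\pm1\}^r$ and integers $k_i\ge0$. The variables are the *shared variables* $s\in\mathbb Z^r$, the *quotients* $q_i$, and the *remainders* $v_i$.

An *extended formulation* of a polytope is a linear system whose solution set has the polytope as an affine image. Its size is the number of inequalities.

THEOREM 2.2. *Fix $r$. For dyadic matrices of width $r$ and arbitrary integral $b$, $u$, and $w$, problem* (OPT) *can be solved in polynomial time, and $\operatorname{conv}\mathcal F$ has an extended formulation of polynomial size.*

We first set up the digit scan. Consider affine forms $\ell_\nu(s)=g_\nu s+c_\nu$ for $\nu=1,\dots,M$, with $g_\nu\in\{0,\pm1\}^r$ and $c_\nu\in\mathbb Z$. For $s\in\{0,\dots,2^L-1\}^r$, write $s=\sum_{j<L}2^j\varepsilon^j$ with $\varepsilon^j\in\{0,1\}^r$. The *carry vector* of $s$ at position $j\in\{0,\dots,L\}$ has the entries

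$$\kappa^j_\nu=\left\lfloor \ell_\nu(s\bmod 2^j)/2^j\right\rfloor ,$$

where $s$ is reduced componentwise.

LEMMA 2.3. *The carry vectors have the following properties.*

(i) *We have $\kappa^0_\nu=c_\nu$ and $\kappa^{j+1}_\nu=\lfloor(\kappa^j_\nu+g_\nu\varepsilon^j)/2\rfloor$.*

(ii) *For $0\le k\le L$,*
$$\lfloor\ell_\nu(s)/2^k\rfloor=\kappa^k_\nu+\sum_{j=k}^{L-1}2^{j-k}g_\nu\varepsilon^j .$$
*In particular, $\ell_\nu(s)\ge0$ if and only if $\kappa^L_\nu\ge0$.*

(iii) *For each $j$, the vector $\kappa^j$ takes at most $(rM+1)^r$ values as $s$ varies.*

PROOF. We have $\ell_\nu(s\bmod2^{j+1})=\ell_\nu(s\bmod 2^j)+2^jg_\nu\varepsilon^j$. Dividing by $2^j$ and then by $2$, and rounding down each time, gives (i). Summing the same identity over $j\ge k$ and dividing by $2^k$ gives (ii).

For (iii), let $y$ range over $\{0,\dots,2^j-1\}^r$. The values $\ell_\nu(y)$ span an interval of length less than $r2^j$. This interval contains at most $r$ numbers of the form $2^jh-\frac12$ with $h\in\mathbb Z$. Each of them defines a hyperplane $\ell_\nu(y)=2^jh-\frac12$ that contains no integer point. Two points $y$ in the same cell of the resulting arrangement have the same carry vector. At most $rM$ hyperplanes in $\mathbb R^r$ form at most $\sum_{i\le r}\binom{rM}{i}\le(rM+1)^r$ cells. □

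The *carry graph* has a node in layer $j$ for each value of $\kappa^j$. Each node in a layer $j<L$ has one outgoing arc for every $\varepsilon\in\{0,1\}^r$, leading to the node given by (i). For fixed $r$, the graph can be built layer by layer in polynomial time. Its paths from layer $0$ to layer $L$ correspond bijectively to the vectors $s$.

PROOF OF THEOREM 2.2. Denote the upper bounds on $s,q,v$ by $\bar s,\bar q,\bar v$. We may assume that they are nonnegative. Choose $L\ge\max_ik_i$ of polynomial size such that $2^L>U$. We eliminate $v_i$ by means of (2). Its bounds then become $\psi_i(s)\le q_i\le\varphi_i(s)$, where

$$\psi_i(s)=\left\lfloor\frac{g_is-b_i-\bar v_i+2^{k_i}-1}{2^{k_i}}\right\rfloor,\qquad \varphi_i(s)=\left\lfloor\frac{g_is-b_i}{2^{k_i}}\right\rfloor .$$

For given $s$, the quotients therefore range independently over the intervals with endpoints

$$\alpha_i(s)=\max\{0,\psi_i(s)\},\qquad\beta_i(s)=\min\{\bar q_i,\varphi_i(s)\}.$$

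Thus $s\ge0$ extends to a feasible point if and only if

$$s\le\bar s\quad\text{and}\quad\varphi_i(s)\ge0,\quad\psi_i(s)\le\bar q_i,\quad\psi_i(s)\le\varphi_i(s)\quad\text{for all }i. \tag{3}$$

Build the carry graph of the following $4m+r$ forms: the numerators of $\psi_i$ and $\varphi_i$, the same numerators decreased by $2^{k_i}(\bar q_i+1)$, and the components of $\bar s-s$.

By Lemma 2.3(ii), the last node of the path of $s$ determines whether $s\le\bar s$. It also determines, for each of $\psi_i(s)$ and $\varphi_i(s)$, whether that number is negative, lies in $[0,\bar q_i]$, or exceeds $\bar q_i$. The numerators of $\psi_i$ and $\varphi_i$ have the same linear part, so the node in layer $k_i$ determines $\varphi_i(s)-\psi_i(s)$. Every condition in (3) is therefore a condition on a single node. We delete the nodes that violate one of them.

Now fix a surviving node $\theta$ in the last layer. On the paths that end at $\theta$, the function $\alpha_i$ is either always $0$ or always $\psi_i$. Likewise, $\beta_i$ is either always $\bar q_i$ or always $\varphi_i$. By Lemma 2.3(ii), the vector $(s,\alpha(s),\beta(s))$ is then an affine function of the arc incidence vector of the path.

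After the elimination of $v$, the objective is affine in $(s,q)$. It is optimal to take $q_i=\beta_i(s)$ if the coefficient of $q_i$ is positive, and $q_i=\alpha_i(s)$ otherwise. What remains is a longest path problem in an acyclic graph. Solving it for every $\theta$ solves (OPT). If no path survives, then $\mathcal F$ is empty.

For the extended formulation, let $P_\theta$ be the convex hull of the vectors $(s,\alpha(s),\beta(s))$ over the paths that end at $\theta$. It is an affine image of a unit flow polytope. A convex combination of boxes is the box whose corners are the same combination of the corners. Hence

$$\{(s,q)\colon\alpha\le q\le\beta\text{ for some }(s,\alpha,\beta)\in P_\theta\}$$

is the convex hull of the feasible pairs $(s,q)$ that belong to $\theta$. The disjunctive formulation of Balas (1998) combines these polynomially many polytopes in polynomial size. □

Next we remove the large matrix entries. An *expansion* of a system is a system with additional variables that has the following property. For every integral right-hand side, it can be rewritten in polynomial time as the original system, with some integral right-hand side, together with one equation for each new variable. That equation expresses the new variable as a fixed positive integer multiple of one old variable plus an integer constant.

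LEMMA 2.4. *Theorem 2.2 also holds for expansions of dyadic systems of width $r$. Every dyadic system has an expansion with coefficients in $\{0,\pm1\}$, computable in polynomial time, in which all new variables are multiples of quotients, up to additive constants.*

PROOF. Bounds and objective coefficients of a new variable translate into bounds and objective coefficients of the corresponding old variable. A shift, which changes only the right-hand side and the bounds, restores lower bounds of zero. This proves the first claim.

For the second, put $q_{i,0}=q_i$. For $0\le j<k_i$, introduce variables $q'_{i,j}$ and $q_{i,j+1}$ and two equations with left-hand sides

$$q'_{i,j}-q_{i,j}\qquad\text{and}\qquad q_{i,j+1}-q_{i,j}-q'_{i,j}.$$

Whatever the right-hand sides are, $q_{i,j}$ and $q'_{i,j}$ equal $2^jq_i$ up to integer constants. Replace $2^{k_i}q_i$ by $q_{i,k_i}$ in (2). □

### 2.3. Directed objectives—Squares from distances.

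For given $N$, let $I_1=\{0,\dots,N-1\}$, $I_2=\{N,\dots,2N-1\}$, and $I_3=I_1\cup I_2$. The reduction passes through the following problem.

> **Digit Equation (DIG).**
> Given integers $a\ge1$ and $\gamma$ and nonempty sets $\Delta_p\subseteq\{1,2\}$ for $p\in I_3$, decide whether there are digits $\delta_p\in\Delta_p$ such that the numbers $s_1=\sum_{p\in I_1}\delta_p4^p$ and $s_2=\sum_{p\in I_2}\delta_p4^p$ satisfy $s_2=as_1+\gamma$.

LEMMA 2.5. *Problem* (DIG) *is NP-hard.*

PROOF. We reduce from Exact Cover (Garey and Johnson 1979). We are given nonempty sets $S_1,\dots,S_t\subseteq\{0,\dots,n-1\}$ and ask whether some of them partition the ground set. Put

$$B=4^{tn},\qquad\sigma_j=\sum_{e\in S_j}4^{te},\qquad\sigma=\sum_{e=0}^{n-1}4^{te}.$$

For $\xi\in\{0,1\}^t$, the digits of $\sum_j\xi_j\sigma_j$ in base $4^t$ count how often each element is covered, because $t<4^t$. This sum is therefore less than $B$, and it equals $\sigma$ if and only if $\xi$ is an exact cover.

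Let $h_j=2tj^2+j$ and $H=h_t$. The differences $h_i-h_j=(i-j)(2t(i+j)+1)$ with $i\neq j$ are nonzero and distinct. Indeed, the residue modulo $2t$ determines $i-j$, and the value then determines $i+j$. For

$$a_0=\sum_j\sigma_jB^{H-h_j}\qquad\text{and}\qquad X=\sum_i\xi_iB^{h_i},$$

it follows that

$$a_0X=\Big(\sum_j\xi_j\sigma_j\Big)B^H+\sum_{i\ne j}\xi_i\sigma_jB^{H+h_i-h_j} \tag{4}$$

is the expansion of $a_0X$ in base $B$. In particular, $a_0X<B^{2H}$.

Take $N=2Htn$; any larger $N$ works as well. Write $y_p=\delta_p-1$, and choose the sets $\Delta_p$ as follows.

- For $p\in I_1$, leave $y_p$ free if $p=tnh_i$ for some $i$, and prescribe $y_p=0$ otherwise. Then $\sum_{p<N}y_p4^p$ ranges over the numbers $X$ above, with $\xi_i=y_{tnh_i}$.
- Let $Y=\sum_{p<N}y_{N+p}4^p$. Prescribe $y_{N+p}$ for $tnH\le p<tn(H+1)$ so that the digit of $B^H$ in $Y$ is $\sigma$. Leave the other digits free.

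If $Y=a_0X$, then $\xi$ is an exact cover by (4). Conversely, let $\xi$ be an exact cover. By (4), all base-$4$ digits of $a_0X$ are $0$ or $1$, and the prescribed ones are correct. So $a_0X$ is an admissible value of $Y$.

Finally, let $R=(4^N-1)/3$, so that $s_1=X+R$ and $s_2=4^N(Y+R)$. With $a=4^Na_0$ and $\gamma=4^N(1-a_0)R$, we obtain $s_2-as_1-\gamma=4^N(Y-a_0X)$. □

The next lemma is the reason for using the digits $1$ and $2$. On numbers with these digits, both $s^2$ and $-s^2$ are affine functions plus *positive* combinations of distances. Positivity is what keeps the directed objective concave.

LEMMA 2.6. *Let $I=\{f,\dots,e-1\}$ and $C=\sum_{p\in I}16^p$. If $s=\sum_{p\in I}\delta_p4^p$ with all $\delta_p\in\{1,2\}$, then*

$$\begin{aligned}
s^2&=\phantom{-}4^es-4C+\sum_{p\in I}4^p\operatorname{dist}(s,\,2^{2p+1}\mathbb Z),\\
-s^2&=-4^es+2C+\sum_{p\in I}4^p\operatorname{dist}(s,\,2^{2p+2}\mathbb Z).
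\end{aligned}$$

PROOF. Let $T_p=s\bmod4^p$ and $F_p=T_p(4^p-T_p)$. Then $F_f=0$ and $F_e=4^es-s^2$. Fix $p\in I$ and abbreviate $P=4^p$ and $T=T_p$. From $0\le T<P$ and $T_{p+1}=T+\delta_pP$, we obtain the following values.

| $\delta_p$ | $\operatorname{dist}(s,2P\mathbb Z)$ | $\operatorname{dist}(s,4P\mathbb Z)$ | $F_{p+1}-F_p$ |
|---|---|---|---|
| $1$ | $P-T$ | $P+T$ | $3P^2+PT$ |
| $2$ | $T$ | $2P-T$ | $4P^2-PT$ |

In both cases,

$$F_{p+1}-F_p=4P^2-P\operatorname{dist}(s,2P\mathbb Z)=2P^2+P\operatorname{dist}(s,4P\mathbb Z).$$

Summing over $p\in I$ gives the two identities. □

We now define the programs of Theorem 2.1 through their sets $\mathcal Z_N$ of feasible directions. Let $Q=4^{2N}$. The shared variables satisfy $0\le s_1,s_2\le Q-1$, and $s_3$ is an abbreviation for $s_1+s_2$. Every quotient has the bounds $0$ and $Q$. There are three kinds of rows.

*Digit rows.* For $\tau\in\{1,2\}$ and $k=1,\dots,4N$, we impose

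$$s_\tau-2^kq_{\tau,k}-\rho_{\tau,k}=0,\qquad
0\le\rho_{\tau,k}\le\begin{cases}2^k-1,&k\text{ odd},\\ 3\cdot4^p-1,&k=2p+2,\ p\in I_\tau,\\ 4^p-1,&k=2p+2,\ p\notin I_\tau.\end{cases}$$

These rows force $q_{\tau,k}=\lfloor s_\tau/2^k\rfloor$. They can be satisfied exactly when $s_\tau=\sum_{p\in I_\tau}\delta_p4^p$ with all $\delta_p\in\{0,1,2\}$. With $q_{\tau,0}=s_\tau$, the $k$th bit of $s_\tau$ is $q_{\tau,k}-2q_{\tau,k+1}$. The digit $3$ does not occur, so bits $2p$ and $2p+1$ are the indicators of $\delta_p=1$ and $\delta_p=2$. Both indicators are thus linear functions of the variables, with integer coefficients.

*The indicator row.* We impose

$$s_3-Q\eta-\rho=0,\qquad-(Q-1)\le\rho\le0 .$$

The digit rows imply $0\le s_3<Q$. Hence the quotient $\eta$ equals $0$ if $s=0$, and $1$ otherwise.

*Distance rows.* For $\tau\in\{1,2,3\}$ and $p\in I_\tau$, let $k(\tau,p)=2p+1$ if $\tau\le2$, and $k(3,p)=2p+2$. We impose

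$$s_\tau-2^{k(\tau,p)}\hat q_{\tau,p}-v_{\tau,p}=0,\qquad-Q^2\le v_{\tau,p}\le Q^2 .$$

The bounds on $v_{\tau,p}$ already follow from those on $s$ and $\hat q_{\tau,p}$. We always have $|v_{\tau,p}|\ge\operatorname{dist}(s_\tau,2^{k(\tau,p)}\mathbb Z)$. Call a solution *tight* if equality holds in every distance row. Each $s$ that is allowed by the digit rows extends to a tight solution.

This system is dyadic of width $2$. Let $A_N$ be the matrix of its expansion from Lemma 2.4. We keep all right-hand sides zero, and a new variable that equals $2^j$ times a quotient receives the bounds $0$ and $2^jQ$. The solution set has the form

$$\mathcal Z_N=\{z\in\mathbb Z^d\colon A_Nz=0,\ \underline z\le z\le\overline z\}\qquad\text{with }\underline z\le0\le\overline z .$$

Put $x_N=-\underline z$, $u_N=\overline z-\underline z$, and $b_N=A_Nx_N$. Then $\mathcal Z_N$ is exactly the set of feasible directions at $x_N$.

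Let $J$ be the set of coordinates of the variables $v_{\tau,p}$. For later use, note that every $j\notin J$ satisfies $\underline z_j=0$ or $\overline z_j=0$.

LEMMA 2.7. *From an instance of* (DIG) *one can compute in polynomial time a function*

$$\omega(z)=cz-\sum_{j\in J}\lambda_j|z_j| ,$$

*with $c$ integral and all $\lambda_j$ positive integers, such that $\omega\le1$ on $\mathcal Z_N$. Moreover, $\omega(z)=1$ if and only if $z$ is tight and its part $s$ solves the instance.*

PROOF. We start from the identity

$$(s_2-as_1-\gamma)^2=a(a+1)s_1^2+(a+1)s_2^2+a(-s_3^2)-2\gamma(s_2-as_1)+\gamma^2 .$$

Let $C_\tau=\sum_{p\in I_\tau}16^p$. Following Lemma 2.6, define

$$\begin{aligned}
E_1(z)&=4^Ns_1-4C_1+\sum_{p\in I_1}4^p|v_{1,p}|,\\
E_2(z)&=Qs_2-4C_2+\sum_{p\in I_2}4^p|v_{2,p}|,\\
E_3(z)&=-Qs_3+2C_3+\sum_{p\in I_3}4^p|v_{3,p}|,\\
E(z)&=a(a+1)E_1(z)+(a+1)E_2(z)+aE_3(z)-2\gamma(s_2-as_1)+\gamma^2 .
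\end{aligned}$$

Suppose that all $2N$ digits $\delta_p$ lie in $\{1,2\}$. Then Lemma 2.6 applies to $s_1$, $s_2$, and $s_3$, and it gives

$$E(z)\ge(s_2-as_1-\gamma)^2,\quad\text{with equality if and only if $z$ is tight.} \tag{5}$$

For other digits we need only a crude bound. Drop the absolute value terms from $E$, and evaluate the remaining affine function of $s$ at the four corners of $[0,Q]^2$. This yields an integer $K\ge0$ of polynomial encoding length such that $E\ge-K$ on $\mathcal Z_N$.

Let $\Pi(z)$ be the number of positions $p\in I_3$ with $\delta_p\notin\Delta_p$. It is an affine function of $z$, since the indicators of $\delta_p=1$ and $\delta_p=2$ are linear. Put

$$\Phi(z)=E(z)+(K+1)\Pi(z).$$

If $\Pi(z)\ge1$, then $\Phi(z)\ge1$. If $\Pi(z)=0$, then (5) applies. Hence $\Phi$ takes nonnegative integer values on $\mathcal Z_N$, and it vanishes exactly at the tight $z$ whose part $s$ solves the instance.

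It remains to remove the constant term of $\Phi$, for which we use the indicator row. Define

$$\omega(z)=\Phi(0)-\Phi(z)+(1-\Phi(0))\,\eta .$$

This function has the required form. If $s\ne0$, then $\eta=1$ and $\omega(z)=1-\Phi(z)$. If $s=0$, then $\eta$ and the quotients of the digit rows vanish. Besides $s$, these are the only variables in the linear part of $\omega$, so $\omega(z)\le0$. Since $s=0$ never solves (DIG), the lemma follows. □

PROOF OF THEOREM 2.1. Part (a) follows from Theorem 2.2 and Lemma 2.4. For (b), take $\omega$ from Lemma 2.7, set $\lambda_j=0$ for $j\notin J$, and put $w'=c-\lambda$ and $w''=-c-\lambda$. As $\omega$ is integer-valued, an augmenting direction exists if and only if the instance of (DIG) has a solution. Lemma 2.5 gives NP-hardness. An augmenting direction is a certificate of polynomial size, so the problem lies in NP. □

### 2.4. Consequences.

Theorem 2.1 can be restated in several ways that do not refer to primal algorithms.

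**Repeated columns.** Repeating a column of the constraint matrix may appear harmless. It does not affect the feasibility problem, since two copies of a variable can be merged by adding their bounds. It can, however, change the complexity of optimization.

COROLLARY 2.8. *Problem* (OPT) *is solvable in polynomial time for the matrices $A_N$ and is NP-hard for the matrices $(A_N\ \ A_N)$.*

PROOF. Take an instance from Theorem 2.1(b), in the version that allows overlapping supports. Substitute $y=z^+$ and $y'=x_N-z^-$. The constraints become

$$A_Ny+A_Ny'=b_N,\qquad 0\le y\le u_N-x_N,\qquad 0\le y'\le x_N,$$

and the objective is affine in $(y,y')$. □

**Separable convex objectives.** Maximizing $\omega$ amounts to minimizing $\sum_j\lambda_j|x_j-(x_N)_j|-cx$ over $\mathcal F$. Separable convex integer minimization is therefore NP-hard for the matrices $A_N$, even if each term has at most two linear pieces. Once a piece has been selected for every variable, the problem is polynomially solvable.

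**Extended formulations.** Directed augmentation at $x_N$ is a linear problem over the polytope

$$P_N^\pm=\operatorname{conv}\{(z^+,z^-)\colon z\in\mathcal Z_N\}.$$

The following separation needs no complexity assumption. We use the theorem of Fiorini et al. (2015) that every extended formulation of the correlation polytope $\operatorname{conv}\{yy^{\mathsf T}\colon y\in\{0,1\}^k\}$ has size $2^{\Omega(k)}$.

COROLLARY 2.9. *The polytope $\operatorname{conv}\mathcal Z_N$ has an extended formulation of size polynomial in $N$. Every extended formulation of $P_N^\pm$ has size $2^{\Omega(N^{1/10})}$.*

PROOF. The first claim follows from Theorem 2.2 and Lemma 2.4. For the second, consider the $0/1$-solutions of the equations $y_i+\bar y_i=1$ for $1\le i\le k$ and

$$\pi_{ij}^{00}+\pi_{ij}^{01}+y_i=1,\qquad\pi_{ij}^{10}+\pi_{ij}^{11}+\bar y_i=1,\qquad\pi_{ij}^{00}+\pi_{ij}^{10}+y_j=1\qquad(i<j).$$

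This is an instance of Exact Cover with $t,n=O(k^2)$. Each $y\in\{0,1\}^k$ extends to exactly one solution, in which $\pi_{ij}^{11}=y_iy_j$. The convex hull of the exact covers thus projects onto the correlation polytope.

The proof of Lemma 2.5 encodes this instance for every $N\ge2Htn$, and $2Htn=O(k^{10})$. By Lemma 2.7, the equation $\omega=1$ defines a face of $P_N^\pm$. The digit indicators map this face linearly onto the convex hull of the exact covers. Passing to a face or to a linear image does not increase the minimum size of an extended formulation. Choosing $k=\Theta(N^{1/10})$ completes the proof. □

## 3. Maximum-ratio and maximum mean augmentation.

The algorithms of Schulz and Weismantel use only special directed objectives, so Theorem 2.1 leaves open whether they ever meet a hard instance. We now show that they do. For a feasible direction $z$ at $x$, let

$$D_x(z)=\sum_{j\colon z_j>0}\frac{z_j}{u_j-x_j}+\sum_{j\colon z_j<0}\frac{|z_j|}{x_j}.$$

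> **Maximum-Ratio Augmentation (MRA).**
> Given $A$, $b$, $u$, $w$, and $x\in\mathcal F$, return a direction that maximizes $wz/D_x(z)$ among the feasible directions with $wz>0$, or report that there is no such direction.

Their Algorithm I solves (MRA) in every iteration. Their Algorithm II keeps a parameter $\mu$, initially $2WU$, and calls (AUG$_\pm$) with the objective $wz-\mu D_x(z)$. After a negative answer it stays at $x$ and halves $\mu$, as long as $\mu\ge1/d$.

THEOREM 3.1. *Problem* (MRA) *is NP-hard for the matrices $A_N$, with $b$, $u$, $w$, and $x$ part of the input.*

PROOF. Take $\omega$ from Lemma 2.7. Let $\mu$ be the product of $Q^2$, all $\lambda_j$ with $j\in J$, and all nonzero $(u_N)_j$ with $j\notin J$. Its encoding length is polynomial.

For each $j\in J$, replace the bounds $\pm Q^2$ on $z_j$ by $\pm\mu/\lambda_j$. The old bounds were redundant and the new ones are no tighter, so $\mathcal Z_N$ is unchanged. Define $x$, $u$, and $b$ from the new bounds as in §2.3.

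A coordinate $j\in J$ now contributes $\lambda_j|z_j|$ to $\mu D_x(z)$. A coordinate $j\notin J$ contributes nothing if $u_j=0$, and $(\mu/u_j)|z_j|$ otherwise. The latter term is linear on $\mathcal Z_N$, because such a coordinate can move in only one direction. Hence, on $\mathcal Z_N$,

$$\mu D_x(z)=c'z+\sum_{j\in J}\lambda_j|z_j|$$

for an integral vector $c'$. With $w=c+c'$, we obtain

$$wz-\mu D_x(z)=\omega(z)\qquad\text{for all }z\in\mathcal Z_N. \tag{6}$$

A direction with ratio greater than $\mu$ therefore exists if and only if the instance of (DIG) has a solution. □

COROLLARY 3.2. *Unless $\mathrm P=\mathrm{NP}$, neither Algorithm* I *nor Algorithm* II *of Schulz and Weismantel can be implemented in polynomial time, with exact oracle answers, for the matrices $A_N$ with two zero columns appended. Problem* (OPT) *is polynomially solvable for these matrices.*

PROOF. Zero columns do not affect the tractability of (OPT). Take the instance and the number $\mu$ from the preceding proof, and start both new variables at $0$. Give the first one the upper bound $0$ and the weight $W$, where $W/\mu$ is a power of two and $W\ge\max\{\mu,\|w\|_\infty\}$. Give the second one the weight $0$ and an upper bound $U$ that is a power of two and exceeds all other bounds.

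The first variable cannot move, and moving the second only increases $D_x$. The maximum ratio is thus unchanged, and the first call of Algorithm I decides (DIG).

Algorithm II starts with the parameter $2WU=2^i\mu$, where $i\ge1$ is polynomially bounded. For nonzero $z\in\mathcal Z_N$, the number $\mu D_x(z)$ is a positive integer. By (6) and Lemma 2.7,

$$wz-2\mu D_x(z)=\omega(z)-\mu D_x(z)\le0 .$$

The first $i$ calls therefore have negative answers. The next call is made at $x$ with the parameter $\mu$, and by (6) its answer decides (DIG). □

Schulz and Weismantel also study two ratios whose denominators do not depend on $x$. Their Theorem 3.2 uses an oracle that maximizes $wz/\|z\|_1$.

THEOREM 3.3. *There is a family of expansions of dyadic systems of width $2$, so that* (OPT) *is polynomially solvable for all $b$, $u$, and $w$, on which it is NP-complete to decide whether a given feasible point has a feasible direction $z$ with $wz>\|z\|_1$.*

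PROOF. Take $\omega$ from Lemma 2.7. For every $j\in J$ with $\lambda_j\ge2$, add a variable and an equation that make it equal to $(\lambda_j-1)z_j$. Give it the bounds implied by those of $z_j$. The result is again an expansion, so Lemma 2.4 applies.

The coordinate $j\in J$ and its new multiple together contribute $\lambda_j|z_j|$ to the $l_1$-norm. Every other coordinate can move in only one direction and contributes a linear term. The norm of a feasible direction is thus $c''z+\sum_{j\in J}\lambda_j|z_j|$, with $c''$ integral. For $w=c+c''$, we get $wz-\|z\|_1=\omega(z)$. Membership in NP is clear. □

That oracle is also required to return an irreducible direction, which does not make its task easier. If $z$ is the sum of two nonzero feasible directions in the same orthant as $z$, then one of them has a ratio at least as large as that of $z$.

The remaining oracle, from their Theorem 3.1, maximizes $wz/|\operatorname{supp}(z)|$. Here a standard fixed-charge construction suffices. It works for network matrices, where both (OPT) and concave directed augmentation are polynomially solvable.

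PROPOSITION 3.4. *Maximizing $wz/|\operatorname{supp}(z)|$ over the nonzero feasible directions is NP-hard for node-arc incidence matrices of digraphs.*

PROOF. We reduce from Exact Cover by 3-Sets (Garey and Johnson 1979), on $n$ elements. Take a node for each set, a node for each element, and two further nodes $o$ and $o'$. There are arcs $(o,S)$ of capacity $3$ for all sets $S$, arcs $(S,e)$ of capacity $1$ for $e\in S$, and arcs $(e,o')$ of capacity $1$ for all elements $e$. All of these have weight $0$. A last arc $(o',o)$ has capacity $n$ and weight $1$. Let $b=0$ and $x=0$.

A nonzero integral circulation sends some amount $f\in\{1,\dots,n\}$ through $(o',o)$. It uses exactly $2f$ arcs of the forms $(S,e)$ and $(e,o')$, and at least $f/3$ arcs of the form $(o,S)$. Its ratio is therefore at most $f/(1+7f/3)$, which increases strictly with $f$. The value $n/(1+7n/3)$ is attained if and only if $n/3$ of the sets cover all elements. □

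## 4. Concluding remarks.

Unless $\mathrm P=\mathrm{NP}$, efficient directed augmentation is a strictly stronger property of a family of constraint matrices than efficient optimization. The theorem of Schulz and Weismantel thus gives a sufficient condition for tractability that is not necessary, even for families that are tractable under all changes of the right-hand side and the bounds.

Our lower bounds concern exact oracles. An optimal solution $x^*$ always gives a direction $x^*-x$ that approximates (MRA) within a factor of $2d$. This follows from two estimates of Schulz and Weismantel: every feasible direction has $D_x(z)\le d$, and every nonzero one has a feasible multiple with $D_x(z)>1/2$. We do not know whether tractability of (OPT) for all $b$ and $u$ implies a constant-factor approximation.

The reduction in §2.3 also relies on exponentially large bounds, and the matrices $A_N$ have circuits with exponentially large entries. At the other extreme, when $U=1$, every variable can move in only one direction and directed augmentation is a linear problem. It remains open whether directed augmentation with concave objectives can be NP-hard for $U=2$, or for matrices with small circuits, while (OPT) is tractable for all right-hand sides and bounds.
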